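\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\slope}{slope}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\kC}{\kappa_{\mathrm{C}}}
\newcommand{\kH}{\kappa_{\mathrm{H}}}
\newcommand{\kZF}{\kappa_{\mathrm{ZF}}}

\title{Acausal Zames-Falb multipliers for neural network loops: The standard hard factorization can lose almost all of their benefit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much can be lost when acausal Zames-Falb multipliers are used in the stability test of Pauli, Gramlich, Berberich and Allg\"ower, which combines a fixed hard factorization with a positive definite Lyapunov matrix. We construct discrete-time loops with a single neuron and a high-order plant. In the frequency domain, a multiplier with three taps improves their circle criterion margin by an arbitrarily large factor. The test improves it by a factor arbitrarily close to one, at every filter order and even with full-block circle / Yakubovich multipliers. This is sharp, since the factor cannot equal one. The same plants defeat every hard factorization that is linear in the multiplier and has memory at most $\ell^{3/2}$, where $\ell$ is the order of the three-tap multiplier. Finally, for a third-order plant with two neurons and diagonal Zames-Falb multipliers, we compute the loss in closed form and find that it is unbounded already for multipliers of order one.
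\end{abstract}

\section{Introduction}
Integral quadratic constraints (IQCs) \cite{MR} are a standard tool for certifying stability of feedback loops that contain a neural network (NN) \cite{Yin}. Pauli, Gramlich, Berberich and Allg\"ower \cite{Pauli} brought acausal Zames-Falb multipliers \cite{ZF,WB,Carrasco} to this setting and combined them with the full-block circle / Yakubovich multipliers of \cite{Fetzer}. To estimate a region of attraction (ROA), they factorize each multiplier so that its IQC is \emph{hard}, i.e., valid on every finite horizon. They then solve a linear matrix inequality (LMI) with a positive definite Lyapunov matrix. The factorization is linear in the multiplier, so the test is convex. It is also the starting point of the recent work \cite{Noori}.

In this paper, we compare this test with the frequency domain criterion that uses the same multipliers. One might expect that a larger filter order makes up for any difference. We show that it does not.

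It is known that the choice of factorization matters. Canonical and $J$-spectral factorizations reconcile frequency domain and dissipativity arguments \cite{ZF,Seiler,CS}, but they depend nonlinearly on the multiplier. IQCs with a terminal cost were introduced in \cite{SV}. The work closest to ours is \cite{Scherer}, which gives convex terminal costs for Zames-Falb multipliers and demonstrates that they reduce conservatism. We are not aware of an earlier lower bound on the loss of the hard test that holds for all filter orders. A different line of work studies the limits of the frequency domain criterion itself \cite{ZCH,KS}, which is now known not to be necessary for stability \cite{Kharitenko}. From \cite{ZCH,KS} we borrow the idea of excluding all multipliers at once by a dual certificate. Certificates of their kind cannot exist for our plants, which pass the frequency domain test. Ours contains a trajectory that is cut off in time.

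Our main contribution is a family of one-neuron loops on which the frequency domain criterion beats the circle criterion by any prescribed factor, while the LMI of \cite{Pauli} beats it by as little as we please. We make no attempt to keep the order of these plants small. Within a memory limit that is superlinear in the multiplier order, no other linear hard factorization helps. In contrast, a canonical factorization with the filter of \cite{Pauli} certifies the large slope range. As a consequence, the test of \cite{Pauli} can be confined to arbitrarily small neuron inputs on a $\tanh$ loop whose global stability follows from its own multipliers.

Section~\ref{sec:tests} introduces the tests, and Section~\ref{sec:analysis} contains the main result, its sharpness and its consequence for ROAs. Section~\ref{sec:example} solves a small example exactly, and Section~\ref{sec:conclusion} concludes. The plants are constructed in the Appendix.

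\textbf{Notation:} Signals are real sequences indexed by $\mathbb{Z}$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\ell_2$. We write $z$ for the forward shift and for the transform variable, and $\hat w(\omega)=\sum_k w_ke^{-\mathrm{i}k\omega}$. The operator $P_N$ sets all samples with $k>N$ to zero. By $\varphi\in\sec[\alpha,\beta]$ we mean that $\varphi(v)/v\in[\alpha,\beta]$ for $v\neq0$. By $\varphi\in\slope[\mu,\nu]$ we mean that $\varphi(0)=0$ and that all difference quotients lie in $[\mu,\nu]$.

\section{Stability tests using hard IQCs}\label{sec:tests}
\subsection{Problem formulation}
We consider the loop
\begin{equation}\label{eq:loop}
x_{k+1}=Ax_k+Bw_k,\quad v_k=Cx_k,\quad w_k=\varphi(v_k),
\end{equation}
where $A$ is Schur stable and $\varphi\in\sec[\alpha,\beta]\cap\slope[\mu,\nu]$ with $\mu\le0<\nu$. The signals $v$ and $w$ are scalar except in Section~\ref{sec:example}. Let $G(z)=C(zI-A)^{-1}B$. A \emph{trajectory} of $G$ is any pair $(v,w)$ with $w\in\ell_2$ and $v=Gw$. It need not satisfy $w=\varphi(v)$. Throughout, we write
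\[
a=\nu v-w,\qquad b=w-\mu v .
\]

The Zames-Falb multipliers of order $\ell$ form the cone
\[
\calM_\ell=\Big\{M(z)=\sum_{|j|\le\ell}m_jz^{-j}\ \Big|\ m_0\ge\sum_{j\ne0}|m_j|\Big\}.
\]
We call $M$ \emph{causal} if $m_j=0$ for $j<0$, and \emph{anticausal} if $m_j=0$ for $j>0$. The frequency domain criterion asks for $M\in\calM_\ell$ with
\begin{equation}\label{eq:FDI}
\re\big[\,\overline{(\nu G-1)}\,M\,(1-\mu G)\big]<0\quad\text{for }|z|=1 .
\end{equation}
Equivalently, $\langle a,Mb\rangle\le-\varepsilon\|w\|^2$ on all trajectories for some $\varepsilon>0$. Under \eqref{eq:FDI}, the loop is globally asymptotically stable for every odd $\varphi\in\slope[\mu,\nu]$. Oddness is not needed if $m_j\le0$ for all $j\ne0$ \cite{WB,Carrasco}.

Up to a factor of two, the hard factorization in \cite[Thm.~1]{Pauli} is the quadratic form
\[
s^M_k=m_0a_kb_k+\sum_{j=1}^{\ell}\big(m_ja_kb_{k-j}+m_{-j}a_{k-j}b_k\big),
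\]
which satisfies
\begin{equation}\label{eq:section}
\sum_{k\le N}s_k^M=\langle P_Na,MP_Nb\rangle .
\end{equation}
A \emph{circle / Yakubovich form} is a quadratic form $p_k=p(v_k,w_k,v_{k-1},w_{k-1})$ that is nonnegative whenever
\[
w_k=\Delta_1v_k,\qquad w_k-w_{k-1}=\Delta_2(v_k-v_{k-1})
\]
for some $\Delta_1\in[\alpha,\beta]$ and $\Delta_2\in[\mu,\nu]$.

\begin{definition}[LMI test]
A \emph{supply with memory $L$} is a quadratic form $s_k$ in $(v_{k-i},w_{k-i})_{0\le i\le L}$ with constant coefficients. Let $\eta_k$ collect $x_k$ and $(v_{k-i},w_{k-i})_{1\le i\le L}$, so that $\eta_{k+1}=\mathcal{A}\eta_k+\mathcal{B}w_k$. We say that \emph{the LMI is feasible for $s$} if there is $X\succ0$ such that
\begin{equation}\label{eq:LMI}
\eta_{k+1}^\top X\eta_{k+1}-\eta_k^\top X\eta_k+s_k
\end{equation}
is a negative definite form in $(\eta_k,w_k)$.
\end{definition}

The test in \cite[Thm.~2]{Pauli}, with its largest multiplier class $\mathbf{\Pi}^{\mathrm{comb}}$, requires the LMI to be feasible for some $s^M+p$.

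To compare the tests, let both intervals be $[-\kappa,\kappa]$. The circle criterion has the margin $\kC=1/\|G\|_\infty$. Let $\kZF$ be the supremum of all $\kappa$ for which \eqref{eq:FDI} holds for some $M$. Let $\kH$ be the supremum of all $\kappa$ for which the LMI is feasible for some $s^M+p$. Both suprema range over all orders $\ell$.

\begin{problem}\label{prob}
If $\kZF/\kC$ is large, how small can $\kH/\kC$ be?
\end{problem}

\subsection{Finite-horizon form of the LMI}
The following lemma is a version of the required supply argument of \cite{Willems}. It also holds for vector signals.

\begin{lemma}\label{lem:finite}
The LMI is feasible for $s$ if and only if there is $\varepsilon>0$ such that
\begin{equation}\label{eq:finite}
\sum_{k\le N}s_k\le-\varepsilon\|P_Nw\|^2
\end{equation}
for all trajectories and all $N\in\mathbb{Z}\cup\{\infty\}$.
\end{lemma}
\begin{proof}
Necessity follows by summing \eqref{eq:LMI}, since $X\succ0$ and $\eta\in\ell_2$. For sufficiency, add an input $d$ and consider $\eta_{k+1}=\mathcal{A}\eta_k+\mathcal{B}w_k+d_k$ for $0\le k\le N$ with $\eta_0=0$. As $\mathcal{A}$ is Schur stable, there is a constant $c$, independent of $N$, with
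\begin{align*}
\textstyle\sum_{k=0}^Ns_k&\le-\varepsilon\|w\|^2+c\|d\|(\|w\|+\|d\|),\\
\textstyle\sum_{k=0}^{N+1}|\eta_k|^2&\le c(\|w\|^2+\|d\|^2).
\end{align*}
Hence, for small $\varepsilon'>0$ and large $\gamma$,
\[
\sum_{k=0}^N\big(\gamma|d_k|^2-s_k-\varepsilon'|\eta_k|^2-\varepsilon'|w_k|^2\big)\ge\varepsilon'|\eta_{N+1}|^2 .
\]
Let $W_N(\eta)$ be the minimum of the left side subject to $\eta_{N+1}=\eta$. These quadratic forms decrease with $N$, so they converge to $\eta^\top X\eta$ for some $X\succeq\varepsilon'I$. Appending one step with $d=0$ gives
\[
W_{N+1}(\mathcal{A}\eta+\mathcal{B}w)\le W_N(\eta)-s-\varepsilon'(|\eta|^2+|w|^2).
\]
Letting $N\to\infty$ proves the claim.
\end{proof}

\subsection{Linear hard factorizations}
The form $s^M$ is only one of many ways to factorize $M$. Our lower bound also covers the following alternatives.

\begin{definition}
A supply $s$ with memory $L$ is a \emph{factorization} of $M\in\calM_L$ if $\sum_ks_k=\langle a,Mb\rangle$ for all $v,w\in\ell_2$. It is \emph{hard} if $\sum_{k\le N}s_k\ge0$ for all $N$, all finitely supported $v$, and $w=\varphi(v)$ with any odd $\varphi\in\slope[\mu,\nu]$. The set $\calS_L$ consists of all sums of a hard factorization of a causal multiplier and a hard factorization of an anticausal multiplier, both with memory $L$.
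\end{definition}

Every multiplier is the sum of a causal and an anticausal one with the same sign restrictions. Therefore, any rule that assigns hard factorizations with memory $L$ to multipliers \emph{linearly} takes its values in $\calS_L$. On signals that are flat near the end of the horizon, no such rule is better than $s^M$.

\begin{lemma}\label{lem:flat}
Let $s\in\calS_L$ be a factorization of $M$, let $v,w\in\ell_2$, and let $\bar a,\bar b\ge0$. If $(a_k,b_k)\in\{(0,0),(\bar a,\bar b)\}$ for $N-L<k\le N+L$, then
\[
\sum_{k\le N+L}s_k\ \ge\ \sum_{k\le N}s^M_k .
\]
\end{lemma}
\begin{proof}
By additivity, it suffices to treat a hard factorization of a causal $M$. The anticausal case follows by exchanging $a$ and $b$. Since $s$ and $s^M$ have the same total sum,
\[
\sum_{k\le N+L}s_k-\sum_{k\le N}s^M_k=\sum_{k>N}s_k^M-\sum_{k>N+L}s_k .
\]
The left side does not involve samples with $k>N+L$. The right side involves neither $a_k$ with $k\le N$ nor $b_k$ with $k\le N-L$. We may thus set all these samples to zero without changing the common value.

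Now $s_k^M=0$ for $k\le N$, and each pair $(a_k,b_k)$ equals $(0,0)$, $(0,\bar b)$ or $(\bar a,\bar b)$. These points and their negatives can be listed so that both coordinates are nondecreasing. In the coordinates $(v,w)$, they therefore lie on the graph of an odd piecewise linear $\varphi\in\slope[\mu,\nu]$. Hardness of $s$ shows that the left side is nonnegative.
\end{proof}

\section{Conservatism analysis}\label{sec:analysis}
\subsection{A lower bound for all filter orders}
For an integer $q\ge2$, we use the multiplier
\begin{equation}\label{eq:M0}
M_0(z)=\tfrac{q-1}{q}(1-z^{-1})+\tfrac1q(1-z^{q-1}).
\end{equation}
Its two parts cancel to first order at $z=1$, so it is very small on slowly varying signals. When such a signal is cut off as in \eqref{eq:section}, however, the two parts produce boundary terms that add up. The next lemma provides a plant on which every useful multiplier suffers from this effect. It is proved in the Appendix.

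\begin{lemma}\label{lem:plant}
Let $0<\kappa<\theta<1$, let $q$ be sufficiently large, and let $T=\lceil q^{7/4}\rceil$. There is a stable, strictly proper, real-rational $G_0$ with the following properties.
\begin{enumerate}
\item[(a)] $\|G_0\|_\infty\le1/\kappa$, and $G_0$ satisfies \eqref{eq:FDI} with $[\mu,\nu]=[-1,1]$ and $M=\epsilon+M_0$ for some $\epsilon>0$.
\item[(b)] There are trajectories $(v,w)$ and $(v',w')$ of $G_0$ such that $v'_k=T^{-1/2}$ and $w_k'=\frac\theta2v_k'$ for $|k|\le T$, and such that
\[
r_j=\langle\theta v-w,z^{-j}w\rangle+\langle P_0(\theta v'-w'),z^{-j}P_0w'\rangle
\]
satisfies $|r_j|\le r_0$ for all $j\in\mathbb{Z}$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
Let $0<\kappa<\theta<1$. For every sufficiently large even $\ell$, there is a stable, strictly proper, real-rational scalar $G$ with $\|G\|_\infty\le1/\kappa$ and the following properties.
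\begin{enumerate}
\item[(i)] For $[\mu,\nu]=[-1,1]$, condition \eqref{eq:FDI} holds with a multiplier $m_0+m_2z^{-2}+m_{-\ell}z^{\ell}\in\calM_\ell$, where $m_2,m_{-\ell}<0$. This multiplier has a hard factorization with memory $\ell$ for which the LMI is feasible.
\item[(ii)] If $[0,\theta]\subseteq[\alpha,\beta]\cap[\mu,\nu]$, then the LMI is infeasible for $s^M+p$, for every multiplier $M$ of every order and every circle / Yakubovich form $p$.
\item[(iii)] Under the same condition, the LMI is infeasible for $s+p$, for every such $p$ and every $s\in\calS_L$ with $L\le\ell^{3/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $q=\ell/2+1$ and $G(z)=G_0(z^2)$ with $G_0$ from Lemma~\ref{lem:plant}. The norm bound follows from Lemma~\ref{lem:plant}(a), and so does \eqref{eq:FDI} with the multiplier $\epsilon+M_0(z^2)$.

\emph{Proof of (ii).} Move the samples of the two trajectories in Lemma~\ref{lem:plant}(b) from time $k$ to time $2k$ and put zeros at odd times. This gives two trajectories of $G$. We sum the supply over all $k$ on the first one and over $k\le1$ on the second one. By Lemma~\ref{lem:finite}, feasibility would make the total negative. We show that it is nonnegative.

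By \eqref{eq:section}, the total of $s^M$ is $\sum_jm_j\tilde r_j$. Here $\tilde r_j$ is the sum of $\langle a,z^{-j}b\rangle$ over the first trajectory and the truncated second one. For odd $j$, we have $\tilde r_j=0$. Moreover,
\begin{align*}
a&=\tfrac\nu\theta(\theta v-w)+(\tfrac\nu\theta-1)w,\\
b&=-\tfrac\mu\theta(\theta v-w)+(1-\tfrac\mu\theta)w,
\end{align*}
and all four coefficients are nonnegative. Thus $\tilde r_{2j}$ is a fixed nonnegative combination of $r_j$, $r_{-j}$ and autocorrelations at lag $j$. Each of these is bounded in modulus by its value at $j=0$. Hence $|\tilde r_j|\le\tilde r_0$ for all $j$, and $\sum_jm_j\tilde r_j\ge0$.

Since the odd samples vanish, each even sample $(v_k,w_k)$ contributes $\bar p(v_k,w_k)$ to the total of $p$, where
\[
\bar p(v,w)=p(v,w,0,0)+p(0,0,v,w).
\]
Taking $\Delta_1=\Delta_2\in[0,\theta]$ shows that $\bar p\ge0$ whenever $(\theta v-w)w\ge0$. By the S-lemma, $\bar p(v,w)\ge c(\theta v-w)w$ for some $c\ge0$ and all $v,w$. The total of $p$ is therefore at least $cr_0\ge0$.

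\emph{Proof of (iii).} For large $\ell$, we have $L\le2T$. Let $s$ be a factorization of $M$, and sum over $k\le1+L$ on the second trajectory. Lemma~\ref{lem:flat} applies with $N=1$, so the total of $s$ is at least the total of $s^M$ found above. The additional terms $p_k$ with $1<k\le1+L$ are nonnegative, because $w=\frac\theta2v$ at the times involved. Again the total is nonnegative, which contradicts \eqref{eq:finite}.

\emph{The factorization in (i).} We use a canonical factorization, as in \cite{ZF,Seiler}. The function $\epsilon+M_0(z)$ is positive at $z=1$ and tends to $-\infty$ as $z\downarrow0$, so it has a root $\lambda\in(0,1)$. Comparing coefficients gives $\epsilon+M_0(z^2)=U(z^{-1})V(z)$ with
\[
U(z)=\frac{q-1}{q\lambda}-\frac1q\sum_{i=1}^{q-1}\lambda^{q-1-i}z^{-2i},\quad V(z)=1-\lambda z^{-2}.
\]
The impulse responses $U_i$ and $V_i$ are nonpositive for $i>0$, and $U(1),V(1)>0$. The supply $s_k=(Ua)_k(Vb)_k$ is a factorization with memory $\ell$, and
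\[
\sum_{k\le N}s_k=\sum_{i,j\le N}K_{ij}a_ib_j,\qquad K_{ij}=\sum_{k\le N}U_{k-i}V_{k-j}.
\]
The terms with $k>N$ that are omitted from $K_{ij}$ are nonnegative. Hence $K_{ij}\le m_{i-j}\le0$ for $i\ne j$. The $i$-th row sum of $K$ is $V(1)\sum_{k\le N}U_{k-i}\ge0$, and the column sums are nonnegative in the same way. Thus every finite principal submatrix of $K$ is doubly hyperdominant. For such matrices, $a^\top Kb\ge0$ whenever $w=\varphi(v)$ with $\varphi\in\slope[\mu,\nu]$ \cite{WB}. This proves hardness.

Finally, take any trajectory and redefine $w_k$ for $k>N$ by $w_k=b_k-v_k$ with $b_k=\lambda b_{k-2}$. By \eqref{eq:FDI}, the loop with the linear gain $-1$ is stable, so the result is again a trajectory. On it, $s_k=0$ for $k>N$. Therefore $\sum_{k\le N}s_k$ equals the total sum, which is at most $-\varepsilon\|w\|^2$ by \eqref{eq:FDI}. Lemma~\ref{lem:finite} gives feasibility.
\end{proof}

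\subsection{Sharpness}
The next result shows that the loss requires multipliers with taps on both sides, and that it is never complete. Part (a) is a well-known observation, cf.\ \cite{CS}.

\begin{proposition}\label{prop:sharp}
Let $M\in\calM_\ell$ satisfy \eqref{eq:FDI}.
\begin{enumerate}
\item[(a)] If $M$ is causal or anticausal, then the LMI is feasible for $s^M$.
\item[(b)] If $[\mu,\nu]=[-\kappa,\kappa]$ and $\kappa\|G\|_\infty\le1$, then the LMI is feasible for $s^{1+tM}$ for all small $t>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Continue a trajectory after time $N$ with $w=\nu v$ if $M$ is causal, and with $w=\mu v$ if $M$ is anticausal. Both linear loops are stable by \eqref{eq:FDI}. Then $s_k^M=0$ for $k>N$, so \eqref{eq:FDI} implies \eqref{eq:finite}.

(b) By causality, we may assume $w=P_Nw$. Let $v^+=v-P_Nv$. Then
\[
\sum_{k\le N}s^1_k=\kappa^2\|P_Nv\|^2-\|w\|^2\le-\kappa^2\|v^+\|^2 .
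\]
By \eqref{eq:section} and \eqref{eq:FDI}, $\sum_{k\le N}s_k^M\le-\varepsilon\|w\|^2+c\|v^+\|\|w\|$, where $c$ does not depend on $N$ or $w$. Maximizing over $\|v^+\|$ yields
\[
\sum_{k\le N}s_k^{1+tM}\le\Big(\frac{t^2c^2}{4\kappa^2}-t\varepsilon\Big)\|w\|^2,
\]
which is \eqref{eq:finite} for small $t$.
\end{proof}

We can now answer Problem~\ref{prob}.

\begin{corollary}\label{cor:inf}
For every $\Gamma>1$, the infimum of $\kH/\kC$ over all nonzero scalar plants with $\kZF\ge\Gamma\kC$ equals $1$. It is not attained.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} with $\theta=1/\Gamma$ gives $\kappa\le\kC\le\kH\le\theta$ and $\kZF\ge1$, and $\kappa$ may be arbitrarily close to $\theta$. Conversely, for $[\mu,\nu]=[-\kappa,\kappa]$ the left side of \eqref{eq:FDI} is
\begin{equation}\label{eq:disc}
(\kappa^2|G|^2-1)\re M+2\kappa\im G\,\im M .
\end{equation}
This is convex in $\kappa$ and nonpositive at $\kappa=0$. Hence $\kZF>\kC$ implies that \eqref{eq:FDI} holds at $\kappa=\kC$. By Proposition~\ref{prop:sharp}(b), the LMI is feasible there. Being strict, it remains feasible for slightly larger $\kappa$.
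\end{proof}

\subsection{Consequences for regions of attraction}
Consider a plant with a one-neuron controller,
\begin{equation}\label{eq:tanh}
x_{k+1}=A_{\mathrm p}x_k+B_{\mathrm p}\tanh(Cx_k).
\end{equation}
The method of \cite{Pauli} picks $d>0$ and solves the LMI with the sector and slope bounds of $\tanh$ on $[-d,d]$. It then returns an ellipsoid inside the slab $|Cx|\le d$.

\begin{corollary}\label{cor:roa}
For all $0<d_1<d_2$, there is a loop \eqref{eq:tanh} such that a three-tap Zames-Falb multiplier proves global asymptotic stability and the circle criterion succeeds for $d=d_1$, but the test of \cite[Thm.~2]{Pauli} fails for all $d\ge d_2$ at every filter order. In particular, every ellipsoid that this test certifies lies in the slab $|Cx|<d_2$.
\end{corollary}
\begin{proof}
With $A_{\mathrm p}=A+BC$ and $B_{\mathrm p}=-B$, the loop \eqref{eq:tanh} is \eqref{eq:loop} with $\varphi(v)=v-\tanh v\in\slope[0,1]$. This change of variables exchanges $a$ and $b$ and preserves the class of supplies $s^M+p$. On $[-d,d]$, the tightest sector of $\varphi$ is $[0,\beta(d)]$, where $\beta(d)=1-\tanh(d)/d$ increases strictly from $0$ to $1$. The slope interval contains this sector. Apply Theorem~\ref{thm:main} with $\theta=\beta(d_2)$ and any $\kappa\in(\beta(d_1),\theta)$. The circle criterion supply $(\beta(d_1)v_k-w_k)w_k$ satisfies \eqref{eq:finite}, because $\beta(d_1)\|G\|_\infty<1$.
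\end{proof}

\section{An exactly solvable example}\label{sec:example}
With two neurons, an unbounded loss occurs for a plant of order three. For $0<\rho<1$, let
\begin{equation}\label{eq:two}
v^1=\frac{1}{z-\rho}\,w^2,\qquad v^2=\frac{z-\rho}{z^2}\,w^1,
\end{equation}
where the superscripts on signals label the neurons. All sector and slope intervals are $[-\kappa,\kappa]$. Each neuron has its own multiplier $M^{(i)}$ with $m_j\le0$ for $j\ne0$, and the two supplies are added. This is the diagonal Zames-Falb class of \cite{Pauli} for nonlinearities that are neither odd nor repeated. It contains the diagonal circle criterion. We do not add full-block or Yakubovich forms in this section.

\begin{proposition}\label{prop:two}
For \eqref{eq:two}, the diagonal circle criterion holds if and only if $\kappa^2<(1-\rho)/(1+\rho)$. For every order $\ell\ge1$, the LMI with diagonal Zames-Falb multipliers is feasible if and only if $\kappa^4<1-\rho^2$, and the frequency domain criterion holds if and only if $\kappa<1$.
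\end{proposition}
\begin{proof}
With constant multipliers $1$ and $\lambda$, the circle criterion reads $\kappa^2(1-\rho)^{-2}<\lambda<\kappa^{-2}(1+\rho)^{-2}$. This gives the first claim.

Next, take $M^{(1)}=(z-\rho)(z^{-1}-\rho)$ and $M^{(2)}=\lambda$. Then $\sum_i\langle a^i,M^{(i)}b^i\rangle$ equals
\[
\kappa^2\|(z-\rho)v^1\|^2-\|(z-\rho)w^1\|^2+\lambda\big(\kappa^2\|v^2\|^2-\|w^2\|^2\big).
\]
On trajectories, $(z-\rho)v^1=w^2$ and $\|v^2\|=\|(z-\rho)w^1\|$. Thus $\lambda=1$ proves the frequency domain criterion for $\kappa<1$. It fails for $\kappa\ge1$, since $w=v$ gives closed-loop poles at $\pm1$.

If $w=P_Nw$, then $\|P_Nv^2\|\le\|(z-\rho)w^1\|$. Since $v_N^1=\sum_{i\ge0}\rho^iw^2_{N-1-i}$, the Cauchy-Schwarz inequality gives
\[
\|(z-\rho)P_Nv^1\|^2=\|P_{N-1}w^2\|^2+\rho^2|v^1_N|^2\le\frac{\|w^2\|^2}{1-\rho^2}.
\]
So \eqref{eq:finite} holds if $\kappa^2/(1-\rho^2)<\lambda<\kappa^{-2}$. Such a $\lambda$ exists if $\kappa^4<1-\rho^2$.

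For the converse, we use two trajectories. The first has $w^1=v^2=0$ and $v_k^1=\rho^{|k|}$, and it is cut off at $N=0$. Its input is $w^2_k=(1-\rho^2)\rho^{|k|-1}$ for $k<0$ and zero otherwise. The second has $w^2=v^1=0$, with $w^1_k=\kappa\rho^k$ for $k\ge0$ and zero otherwise, so $v^2$ is an impulse of height $\kappa$. We add $\langle a^i,z^{-j}b^i\rangle$ over both. For neuron 1, the result is zero for all $j$. For neuron 2, it is $\kappa^4-(1-\rho^2)$ at $j=0$ and $-(1-\rho^2)\rho^{|j|}$ otherwise. If $\kappa^4\ge1-\rho^2$, the total supply is thus nonnegative for all multipliers in the class, which contradicts \eqref{eq:finite}.
\end{proof}

Table~\ref{tb} evaluates these formulas. As $\rho\to1$, the margin of the LMI tends to zero, although a first-order multiplier certifies the exact stability margin $1$ in the frequency domain.

\begin{table}[h]
\centering
\caption{Certified margins for \eqref{eq:two} with diagonal multipliers}\label{tb}
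\begin{tabular}{c|ccc}
$\rho$ & circle & LMI, any $\ell\ge1$ & frequency domain, $\ell=1$\\\hline
$0.9$ & $0.229$ & $0.660$ & $1$\\
$0.99$ & $0.071$ & $0.376$ & $1$\\
$0.9999$ & $0.007$ & $0.119$ & $1$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We showed that the stability test of \cite{Pauli} can be improved by an unbounded factor without any new multiplier, by changing only the factorization. In the worst case, the test retains an arbitrarily small part of the advantage of Zames-Falb multipliers over the circle criterion, and raising the filter order does not help. This is a worst-case argument for using terminal costs with additional decision variables, as in \cite{SV,Scherer}.

We leave open whether linear factorizations with memory beyond $\ell^{3/2}$ avoid the loss, and whether the infimum in Corollary~\ref{cor:inf} is still $1$ for plants of bounded order. Our results do not cover constraints that are specific to one activation function, such as the ReLU constraints of \cite{Noori}.

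\appendix
Throughout the Appendix, $q\to\infty$. All constants, including those in $O(\cdot)$ and the generic constant $c>0$, depend only on $\kappa$ and $\theta$. All estimates are uniform in the frequency $\omega\in[0,\pi]$, the lag $j$ and the delay $D$.

\subsection{Construction of the plant}
The plant consists of two narrow resonances and a slow, delayed low-pass filter. Fix $R$ with $1/\theta<R<1/\kappa$, and set
\[
\omega_0=2\pi/q,\qquad\delta=q^{-7/8},\qquad\sinh\sigma=\delta/T .
\]
These scales are chosen so that $q\delta\to\infty$ and $\delta T/q\to0$.

For $\zeta\in\mathbb{C}\setminus[-1,1]$, let $f(\zeta)$ be the solution of $f+1/f=2\zeta$ with $|f|<1$. This function is analytic and decreases from $1$ to $0$ on $(1,\infty)$. The defining equation gives
\begin{equation}\label{eq:f}
|f|\le\frac1{|\zeta|},\qquad\im f=-\frac{2|f|^2}{1-|f|^2}\im\zeta .
\end{equation}
For $n=1,2$, define $H_n(z)=Rf(\zeta_n(z))$, where
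\[
\zeta_n(z)=\frac{T}{n\sin n\omega_0}\Big(\frac{e^\sigma z+e^{-\sigma}z^{-1}}2-\cos n\omega_0\Big).
\]
For large $q$, we have $n\sin(n\omega_0)/T<1-|\cos n\omega_0|$. Hence $\zeta_n(z)\in[-1,1]$ implies $\frac12(e^\sigma z+e^{-\sigma}z^{-1})\in[-1,1]$, and so $|z|=e^{-\sigma}$. Thus $H_n$ is analytic for $|z|>e^{-\sigma}$, vanishes at infinity and has real Laurent coefficients. Let $H$ be a partial sum of the Laurent series of $H_1+H_2$ with $\|H-H_1-H_2\|_\infty\le q^{-2}$. We set
\[
G_0=H+z^{-D}F,\qquad F(z)=\frac1{24\,(1+T(z-1))^2},
\]
where the integer $D$ is chosen below. This plant is real-rational, stable and strictly proper. We write $G_0=H_1+H_2+E$.

We record some estimates on the unit circle. Since $|1+T(e^{\mathrm{i}\omega}-1)|^2=1+4T(T-1)\sin^2(\omega/2)$, we have
\begin{equation}\label{eq:E}
|E|\le\tfrac1{24}+q^{-2},\qquad|E|=O(q^{-3/2})\ \text{ for }\omega\ge\tfrac1q .
\end{equation}
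Furthermore,
\begin{equation}\label{eq:zeta}
\begin{split}
\re\zeta_n&=\frac{T(\cos\omega-\cos n\omega_0)}{n\sin n\omega_0}+o(1),\\
\im\zeta_n&=\frac{\delta\sin\omega}{n\sin n\omega_0}\ge0,
\end{split}
\end{equation}
where the error term comes from $\cosh\sigma-1=O(\delta^2/T^2)$. Let $\Omega_n=\{\omega:|\omega-n\omega_0|\le q^{-3/2}\}$. Outside $\Omega_n$, monotonicity of the cosine gives $|\zeta_n|\ge cTq^{-3/2}\to\infty$. By \eqref{eq:f},
\begin{equation}\label{eq:H}
|H_n|\le R,\quad\im H_n\le0,\quad H_n=o(1)\text{ outside }\Omega_n .
\end{equation}

\subsection{Proof of Lemma \ref{lem:plant}(a)}
The sets $[0,1/q]$, $\Omega_1$ and $\Omega_2$ are disjoint, and $R>1$. So \eqref{eq:E} and \eqref{eq:H} give $\|G_0\|_\infty\le R+o(1)<1/\kappa$, and $|G_0|<1$ on $[0,1/q]$.

For $\omega\in(0,\pi]$, let $\tau=\im M_0/\re M_0$, that is,
\[
\tau=\frac{(q-1)\sin\omega-\sin((q-1)\omega)}{(q-1)(1-\cos\omega)+1-\cos((q-1)\omega)} .
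\]
We need three bounds on $\tau$.
\begin{itemize}
\item Since $|\sin((q-1)\omega)|\le(q-1)\sin\omega$, we have $0\le\tau\le2\cot(\omega/2)\le4/\omega$.
\item For $\omega\le1/q$ and $t=(q-1)\omega<1$, we have $\tau\le(t-\sin t)/(1-\cos t)\le1$.
\item On $\Omega_n$, we have $(q-1)\omega=2\pi n+O(q^{-1/2})$. The numerator is $2\pi n+o(1)$ and the denominator is $O(1/q)$, so $\tau\ge cq$.
\end{itemize}

At a fixed frequency, consider the convex function $\Phi(g)=|g|^2+2\tau\im g$. Outside $\Omega_n$, \eqref{eq:H} gives $\Phi(3H_n)\le o(1)$. On $\Omega_n$, we have $\im\zeta_n\ge\delta/3$, so $\tau\im\zeta_n\to\infty$ and \eqref{eq:f} gives
\[
\Phi(3H_n)\le|f(\zeta_n)|^2\big(9R^2-12R\,\tau\im\zeta_n\big)\le0 .
\]
By \eqref{eq:E}, $\Phi(3E)\le\frac1{64}+\frac14+o(1)$ for $\omega\le1/q$, and $\Phi(3E)=O(q^{-1/2})$ for $\omega\ge1/q$. As $G_0$ is the average of $3H_1$, $3H_2$ and $3E$, we obtain $\Phi(G_0)<1$ on $(0,\pi]$.

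By \eqref{eq:disc}, the left side of \eqref{eq:FDI} for $[\mu,\nu]=[-1,1]$ and $M=M_0$ is $(\Phi(G_0)-1)\re M_0$. It is negative on $(0,\pi]$, and it is zero at $\omega=0$. Replacing $M_0$ by $\epsilon+M_0$ adds $\epsilon(|G_0|^2-1)$, which is negative on $[0,1/q]$. On the compact interval $[1/q,\pi]$, the strict inequality persists for small $\epsilon>0$. \qed

\subsection{Proof of Lemma \ref{lem:plant}(b)}
Let $h_j=\min\{1,|j|/T\}$. We denote the two summands of $r_j$ by $\gamma_j$ and $\gamma'_j$.

\emph{The resonant trajectory.} Since $\theta R>1$, we can fix $1<t_1<t_2$ with $\theta Rf(t_2)>1$. Let
\[
I=\{\omega_0-t/T:\ t_1\le t\le t_2\}.
\]
At $\omega=n(\omega_0-t/T)\in nI\subset\Omega_n$, \eqref{eq:zeta} gives $\zeta_n=t+o(1)$, and both $\im\zeta_1$ and $\im\zeta_2$ are $O(\delta)$. Hence $H_n=Rf(t)+o(1)$, while the other resonance is $o(1)$. Both values of $|f|$ stay away from $1$, so both resonances have imaginary part $O(\delta)$ by \eqref{eq:f}. Together with \eqref{eq:E}, this shows that on $I\cup2I$,
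\[
\re(\theta G_0-1)\ge c,\qquad\im(\theta G_0-1)=O(\delta).
\]
Choose a real $w\in\ell_2$ whose spectrum is supported in $\pm(I\cup2I)$ and satisfies
\[
|\hat w|^2\re(\theta G_0-1)=\frac{\pi}{2n|I|}\quad\text{on }nI,
\]
and let $v=G_0w$. By Parseval's identity,
\begin{align*}
\gamma_j&=\frac1\pi\int_0^\pi|\hat w|^2\re\big[(\theta G_0-1)e^{\mathrm{i}j\omega}\big]\,\mathrm{d}\omega\\
&=\frac1{2|I|}\int_I(\cos j\omega+\cos2j\omega)\,\mathrm{d}\omega+e_j .
\end{align*}
The error $e_j$ comes from the term $\im(\theta G_0-1)\sin j\omega$. Therefore,
\[
|e_j|\le O(\delta)\min\{1,|j|/q\}\le O(\delta T/q)\,h_j=o(1)\,h_j .
\]
In particular, $\gamma_0=1$. For $j\ne0$, the mean of $\cos j\omega$ over $I$ is at most $|\sin\xi|/|\xi|$ with $\xi=j(t_2-t_1)/(2T)$. This is at most $1-2c_1h_j^2$ for a constant $c_1>0$. Also, $\cos t+\cos2t\ge-9/8$ for all $t$. For large $q$ and all $j$, we conclude that
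\begin{equation}\label{eq:first}
\gamma_0-\gamma_j\ge c_1h_j^2-o(1)\,h_j,\qquad\gamma_0+\gamma_j\ge\tfrac13 .
\end{equation}

\emph{The truncated trajectory.} Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $u_k=T^{-1/2}\chi(k/T)$. Then $\|(z-1)^iu\|=O(T^{-i})$ for $i=0,\dots,3$. Define
\[
y=z^DF^{-1}\big(1-\tfrac\theta2H\big)u .
\]
This signal has finite support, because $F^{-1}$ is a polynomial and $H$ has a finite impulse response. Since $\|H\|_\infty=O(1)$,
\[
\|y\|=O(1),\qquad\|(z-1)y\|=O(1/T).
\]
By \eqref{eq:H}, $H=o(1)$ on $[0,1/q]$. On $[1/q,\pi]$, we have $|H|\le O(q)|z-1|$. Consequently,
\[
\|Hy\|\le o(1)\|y\|+O(q)\|(z-1)y\|=o(1).
\]
Now choose $D>3T$ so large that $y$ and $Hy$ vanish for $k\ge-3T$. The input $w'=y+\frac\theta2u$ produces the output
\[
v'=G_0w'=Hy+u+\tfrac\theta2z^{-D}Fu .
\]
The last term vanishes for $k\le T$. Thus $v'_k=T^{-1/2}$ and $w'_k=\frac\theta2v'_k$ for $|k|\le T$, as required. Moreover,
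\begin{align*}
P_0w'&=y+\tfrac\theta2P_0u,\\
P_0(\theta v'-w')&=\theta Hy-y+\tfrac\theta2P_0u .
\end{align*}
Both signals have norm $O(1)$, so $\gamma_j'=O(1)$ for all $j$.

For $|j|\le T$, the cross terms between $P_0u$ and the signals $y$ and $Hy$ vanish, because their supports are more than $T$ apart. Hence
\begin{align*}
\gamma'_0-\gamma'_j={}&\tfrac{\theta^2}8\|(1-z^{-j})P_0u\|^2-\tfrac12\|(1-z^{-j})y\|^2\\
&+\theta\langle Hy,(1-z^{-j})y\rangle .
\end{align*}
At the cut, $|j|$ samples of $(1-z^{-j})P_0u$ have modulus $T^{-1/2}$. The first term is therefore at least $\theta^2h_j/8$. Since $\|(1-z^{-j})y\|\le|j|\,\|(z-1)y\|=O(h_j)$, the other two terms are $O(h_j^2)$ and $o(1)h_j$. For $|j|>T$, we have $h_j=1$ and use only $\gamma'_j=O(1)$. Altogether, there is a constant $c_2>0$ such that, for large $q$ and all $j$,
\begin{equation}\label{eq:second}
\gamma_0'-\gamma_j'\ge\tfrac{\theta^2}9h_j-c_2h_j^2,\qquad\gamma'_0+\gamma'_j\ge-c_2 .
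\end{equation}

\emph{Combining the trajectories.} Multiply the resonant trajectory by $\sqrt\Lambda$, where $\Lambda=\max\{c_2/c_1,3c_2\}$ does not depend on $q$. Then $r_j=\Lambda\gamma_j+\gamma'_j$. For large $q$ and all $j$, \eqref{eq:first} and \eqref{eq:second} give
\[
r_0-r_j\ge\big(\tfrac{\theta^2}9-o(1)\big)h_j\ge0,\qquad r_0+r_j\ge0 .
\]
Thus $|r_j|\le r_0$ for all $j\in\mathbb{Z}$. \qed

\end{document}
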